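\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sS}{\mathscr S}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Merge}{\operatorname{Merge}}

\begin{document}

\title{The Statistical Limits of Pattern Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pattern discovery, a database is the union of $n$ i.i.d.\ finite patterns, and the goal is to split it back into them. We determine how well this can be done for an arbitrary pattern distribution, in terms of quantities that involve a single pattern. First, the fraction of patterns missed by the best procedure equals the fraction that can be \emph{forged} from independent fragments. This holds up to an additive $\delta$ and a factor $(B/\delta)^{O(\log B)}$ in $n$, where $B$ bounds the pattern size. Second, for most patterns, the posterior probability that any given subset belongs together is within a constant factor of an explicit local score, however small that probability is. Neither result requires a parametric model, a density, or a high-dimensional limit. We also find the exact limit of the recoverable fraction as $n\to\infty$, and give a supervised algorithm that competes with the Bayes procedure on a database larger by a constant factor.
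\end{abstract}

\section{Introduction}

Huggins and Rudin \cite{HR} introduced \emph{supervised pattern discovery} as the task of splitting a database into many small groups, called patterns, with the help of groups identified earlier. In their individual pattern model, the database is the union of $n$ independent patterns with a common law $\cP$. Observations inside a pattern may depend on one another in any way, and patterns stay finite as $n$ grows. Their bounds concern the gap between the empirical and true values of an averaged loss. This leaves the basic question open: for which $\cP$ and $n$ can the patterns actually be found? A small averaged loss does not settle it, because the number of false candidates competing with each pattern grows with $n$.

Three settings show what an answer has to cover. In crime analysis, series have random lengths and some offenders are far more distinctive than others, so some patterns will be recoverable and others will not. In finding geometric figures, the law of a pattern is typically singular, and a figure can be recognizable although none of its parts is. In record linkage, one person may appear in a large number of files, and there are then exponentially many ways to confuse two people.

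There is also a structural question. In the block formulation of \cite{HR}, the score $f(X,U)$ of a candidate set $U$ may inspect the whole database $X$. In the individual formulation it sees only $U$. Context helps, since observations claimed by one pattern are unavailable to the others and these exclusions propagate. How much does it help?

In this paper we answer both questions without assumptions on the form of $\cP$. Theorem \ref{thm:forge} identifies a single obstruction to discovery: a pattern is lost when unions of independent fragments imitate it often enough. For patterns of size at most $B$, the theorem locates the critical database size within a factor that is quasi-polynomial in $B$ and does not depend on $n$ or $\cP$. Theorem \ref{thm:local} computes the optimal block score up to a constant factor from the optimal individual score. So for patterns of bounded size, the rest of the database changes the log-probability of a true link by only a bounded amount.

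Clusters that stay small as the data grow are studied under the name microclustering \cite{Miller}, and limits on recovering them are known for particular models \cite{JLD,SBN}. Patterns with one record in each of two files give the database alignment problem \cite{CMK,DCK}. There, Shirani, Garg and Erkip \cite{SGE} show that for long stationary ergodic records the threshold for almost exact recovery is given, to first order in $\log n$, by mutual information. Wee et al.\ \cite{WYFM} prove an all-or-nothing transition for two Gaussian files and show that further files help. The closest work on thresholds is that of Wang and Hu \cite{WH}. For jointly Gaussian files, they show that almost exact recovery is governed by the shared information of \cite{CN,Chan}. That first-order threshold reappears in Section \ref{sec:linkage}, and we claim no credit for it. Our results apply to every law and every $n$, allow the pattern size to be random or large, and also describe the posterior where recovery fails.

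The closest work on posteriors is that of Fan, Wee and Yang \cite{FWY}. For pairs of points on a line at a critical noise level, they approximate posterior marginals by computations in small windows. Their approximation is in total variation, which is finer than ours in that setting. Ours is multiplicative and holds in every space, at every noise level and for every pattern size.

We borrow several ideas. Our converse optimizes over an auxiliary measure, in the spirit of one-shot converses for channel coding \cite{PPV} and key agreement \cite{TW}. The procedure in Theorem \ref{thm:tau} extends the threshold test of \cite{DCK}. We also use the standard fact that the truth and a posterior sample are exchangeable. The main new ingredients are an inequality that limits every context-dependent score (Lemma \ref{lem:exchange}), and a branching process that turns any failure of the Bayes procedure into a forgery.

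Section \ref{sec:problem} defines the recovery problem, and Section \ref{sec:general} solves it in terms of forgeries. Section \ref{sec:scores} introduces the local scores, and Section \ref{sec:bounds} compares them with the Bayes procedure. Section \ref{sec:apps} treats learning and record linkage. The longer proofs are in the appendices.

\section{The Pattern Recovery Problem}\label{sec:problem}

Let $\mathcal X$ be a standard Borel space and let $\sS$ be the space of its finite non-empty subsets. A measure $\sigma$ on $\sS$ is \emph{diffuse} if $\sigma\{U:x\in U\}=0$ for every $x$. We assume that the pattern law $\cP$ is diffuse, so independent patterns are disjoint almost surely. This loses no generality, since each observation can be given an independent uniform tag. We write $P$ for a generic draw from $\cP$, and $\pi\vdash V$ when $\pi$ is a partition of $V$. Sums over subsets omit the empty set, and logarithms are natural.

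Let $P_1,\dots,P_n$ be i.i.d.\ with law $\cP$, let $Q=\{P_1,\dots,P_n\}$, and let $X=\bigcup_iP_i$. A set $U\subseteq X$ is \emph{pure} if it lies inside one $P_i$, and \emph{mixed} otherwise. A \emph{procedure} maps $X$ to a partition $\hat Q$ of $X$. The optimal recovery rate is
\[
A_n=\sup_{\hat Q}\ \frac1n\,\E|Q\cap\hat Q|.
\]
Procedures may depend on $\cP$, so upper bounds on $A_n$ hold for learners with any amount of independent training data. For a family $\cA\subseteq\sS$, the procedure $\Merge(\cA)$ returns the connected components of the hypergraph on $X$ whose edges are the subsets of $X$ in $\cA$. It recovers $P_i$ whenever $P_i\in\cA$ and no mixed set in $\cA$ meets $P_i$.

Fix a version of the posterior law of $Q$ that is a distribution on partitions of $X$ for every $X$, and put
\[
f^*(X,U)=\Pr[U\text{ is pure}\mid X],\qquad h^*(X,U)=\Pr[U\in Q\mid X].
\]
The function $f^*$ is the ideal block pattern discovery function. It minimizes the expected sum of the squared local losses of \cite{HR} over all subsets of $X$. By symmetry and conditioning on $X$, every $\phi\ge0$ satisfies
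\begin{equation}\label{eq:bayes}
\begin{split}
n\,\E\sum_{U\subseteq P_1}\phi(X,U)&=\E\sum_{U\subseteq X}f^*(X,U)\phi(X,U),\\
n\,\E\,\phi(X,P_1)&=\E\sum_{U\subseteq X}h^*(X,U)\phi(X,U).
\end{split}
\end{equation}

For measures on $\sS$, let $|\sigma|$ denote total mass and let $\sigma*\sigma'$ be the image of $\sigma\otimes\sigma'$ under union. Define
\[
\Mix(\sigma)=\sum_{k\ge2}\frac{\sigma^{*k}}{k!}.
\]
If fragments are supplied by a Poisson process with intensity $\sigma$, then $\Mix(\sigma)$ is the intensity of unions of two or more of them. Note that $\Mix(c\sigma)\ge c^2\Mix(\sigma)$ for $c\ge1$. The \emph{subpattern measure} is $\mu(\cE)=\E\#\{U\subseteq P:U\in\cE\}$. By independence,
\begin{equation}\label{eq:count}
\E\#\{U\subseteq X:\ U\in\cE,\ U\text{ meets exactly $k$ patterns}\}
=\binom nk\mu^{*k}(\cE)\le\frac{(n\mu)^{*k}(\cE)}{k!}.
\end{equation}

Our general impossibility results come from the following lemma.

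\begin{lemma}\label{lem:exchange}
Let $\sigma$ be a finite diffuse measure, and let $w:\sS\to[0,\infty)$ satisfy $n\,w\,\cP\le\sigma+\Mix(\sigma)$ as measures. Let $h(X,U)\ge0$ satisfy $\sum_{U:\,x\in U\subseteq X}h(X,U)\le1$ for every $X$ and every $x\in X$. Then
\[
\E\prod_{i=1}^n\bigl(1+w(P_i)h(X,P_i)\bigr)\le e^{2|\sigma|}
\qquad\text{and}\qquad
\Pr[w(P_1)h(X,P_1)\ge1]\le\frac{3|\sigma|}n.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:exchange}.
\end{proof}

Take $w$ to be the indicator of a family $\cE$, and $h(X,U)=\I(U\in\hat Q)$. Then for every procedure,
\begin{equation}\label{eq:converse}
n\,\cP|_{\cE}\le\Mix(\sigma)\quad\Longrightarrow\quad
\Pr[P_1\in\cE,\ P_1\in\hat Q]\le3|\sigma|/n.
\end{equation}

\section{Recovery Bounds for Arbitrary Patterns}\label{sec:general}

\begin{definition}
For $t>0$, a measurable family $\cE\subseteq\sS$ is {\bf $t$-forgeable} if there is a diffuse measure $\sigma$ with
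\[
|\sigma|\le t\qquad\text{and}\qquad t\,\cP|_{\cE}\le\Mix(\sigma).
\]
The {\bf forgeable mass} $\Psi(t)$ is the supremum of $\cP(\cE)$ over $t$-forgeable families.
\end{definition}

In words, $t$ independent fragments of the forger's design produce the patterns in $\cE$ at least as often as $t$ draws from $\cP$ would. The function $\Psi$ is nondecreasing. Its definition involves no database and no procedure. Our first main result says that it nevertheless describes the optimal error.

\begin{theorem}\label{thm:forge}
For every $\cP$, every $n$ and every $0<\delta<1$,
\begin{equation}\label{eq:forge-lower}
1-A_n\ \ge\ \Psi(\delta^2n/9)-\delta.
\end{equation}
If $|P|\le B$ almost surely, where $B\ge2$, then also
\begin{equation}\label{eq:forge-upper}
1-A_n\ \le\ \Psi\bigl((B/\delta)^{c\log B}\,n\bigr)+\delta,
\end{equation}
where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\cE$ be $t$-forgeable by $\sigma$, with $t=\delta^2n/9$. Then $\sigma'=3\sigma/\delta$ satisfies $\Mix(\sigma')\ge n\,\cP|_{\cE}$ and $|\sigma'|\le\delta n/3$. So \eqref{eq:converse} gives \eqref{eq:forge-lower}. Inequality \eqref{eq:forge-upper} is proved in Appendix \ref{app:forge}.
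\end{proof}

{\em Remark 1.} For fixed $\delta$, the two arguments of $\Psi$ differ by a constant factor when $B$ is fixed. They differ by $n^{o(1)}$ as long as $\log B=o(\sqrt{\log n})$. The difficulty in \eqref{eq:forge-upper} is that a pattern has exponentially many subsets, and the forger cannot afford to supply them all. A direct count of mixed sets does lose an exponential factor (Proposition \ref{prop:sharp}). Instead, we resample a pattern from the posterior again and again, each time among fresh companions. We show that at some time the pieces into which it has broken have short descriptions. We do not know whether a polynomial in $B$ would suffice in \eqref{eq:forge-upper}.

In \cite{HR} the law is held fixed while $n$ grows. In that regime the answer is exact, with no condition on pattern sizes. Let $\tilde\mu(\cE)=\E[2^{-|P|}\#\{U\subseteq P:U\in\cE\}]$. This measure has the same null sets as $\mu$ and has mass at most one.

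\begin{corollary}\label{cor:limit}
Let $\cP_s$ be the part of $\cP$ that is singular with respect to $\Mix(\tilde\mu)$. Then $A_n\ge|\cP_s|$ for every $n$, and $A_n\to|\cP_s|$.
\end{corollary}
\begin{proof}
Write $\cP=\cP_s+\phi\Mix(\tilde\mu)$, and let $\cA$ be a $\Mix(\tilde\mu)$-null family carrying $\cP_s$. By \eqref{eq:count}, almost surely no mixed set belongs to $\cA$. Hence $\Merge(\cA)$ recovers every pattern in $\cA$. Conversely, for $t\ge1$ the family $\{\phi\le t\}\setminus\cA$ is $t$-forgeable by $t\tilde\mu$. So $\lim_t\Psi(t)\ge1-|\cP_s|$, and \eqref{eq:forge-lower} applies.
\end{proof}

Thus the patterns that survive in the limit are those satisfying an exact constraint which mixed sets almost surely violate.

\section{Local Pattern Discovery Functions}\label{sec:scores}

We turn to explicit scores. Fix an integer $B\ge2$ for which $b=(\E|P|^B)^{1/B}$ is finite. Let $\sS_B$ consist of the sets of size at most $B$, and let $M=\mu(\sS_B)$. If $|P|\le B$ almost surely, then $b\le B$ and $M<2^B$. Under the geometric tail assumption of \cite{HR}, every $B$ is allowed, and $B=O(\log(1/\delta))$ gives $\Pr[|P|>B]\le\delta$.

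On $\sS_B$, let $p$ and $m_k$ be the densities of $\cP$ and $\mu^{*k}/k!$ with respect to a common dominating measure $\lambda$, such as their sum. We choose versions with $p\le m_1$ and with $m_k=0$ for $k>B$. With the convention $0/0=0$, define
\[
\rho(U)=\sum_{k\ge1}n^km_k(U),\qquad \eta(U)=\frac{n\,m_1(U)}{\rho(U)}.
\]
If the number of patterns were Poisson with mean $n$, then $\rho$ would be the intensity of all subsets of $X$, and $nm_1$ that of the pure ones. In that model $\eta(U)$ is the probability that $U$ is pure given $U$ alone, so it is the ideal individual pattern discovery function. A set can also be certified by a larger set containing it, so we define
\[
\bar\eta(V,U)=\max\{\eta(C):U\subseteq C\subseteq V,\ |C|\le B\}.
\]

Finally, the \emph{critical size} of $U\in\sS_B$ is
\[
\tau(U)=\sup\Bigl\{t>0:\ \sum_{k\ge2}t^km_k(U)\le t\,p(U)\Bigr\}.
\]
This is the database size at which $U$ is as likely to be a mixed set as to be a pattern. We put $\tau(U)=0$ if there is no such $t$ or if $|U|>B$.

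\section{Bounds for Local Pattern Discovery Functions}\label{sec:bounds}

The function $f^*$ is a sum over all partitions of the database, and even for two files it involves a ratio of permanents. Our second main result evaluates it up to a constant factor.

\begin{theorem}\label{thm:local}
Let $0<\delta<1$ and $L=(3/\delta)(40b/\delta)^B$. For every $n$, the following holds with probability at least $1-\delta$. If $|P_1|\le B$, then every non-empty $U\subseteq P_1$ satisfies
\[
\frac{\delta}{3\cdot2^BM}\,\bar\eta(X,U)\ \le\ f^*(X,U)\ \le\ L\,\bar\eta(P_1,U)\ \le\ L\,\bar\eta(X,U).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

{\em Remark 2.} The theorem gives two approximations. The score $\bar\eta(X,U)$ is computed from the unlabeled data with at most $|X|^B$ evaluations of $\eta$. The score $\bar\eta(P_1,U)$ does not involve the other $n-1$ patterns at all.

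The bounds are multiplicative, so they remain informative when recovery is impossible. Suppose that an analyst can examine a list of pairs, chosen from $X$, whose expected length is at most $un$. Let $\operatorname{Rec}(u)$ be the largest achievable expected number of pure pairs on the list, divided by $n$. Let $G(u)$ be the expected number of pairs $U\subseteq P$ with $\bar\eta(P,U)\ge1/u$.

\begin{corollary}
If $|P|\le B$ almost surely, then for every budget $u>0$,
\[
G(4^{-B}u)\ \le\ \operatorname{Rec}(u)\ \le\ G(Lu/\delta)+B^2\delta.
\]
\end{corollary}
\begin{proof}
List the pairs with $\bar\eta(X,U)\ge4^B/u$. By \eqref{eq:mass} in Appendix \ref{app:local}, this list has expected length at most $un$. This proves the first inequality. For the second, patterns violating the conclusion of Theorem \ref{thm:local} contain at most $\binom B2\delta n$ pairs on average. In any other pattern, a pair with $\bar\eta(P_i,U)<\delta/(Lu)$ has $f^*(X,U)<\delta/u$. By \eqref{eq:bayes}, a list contains at most $\delta n$ such pure pairs on average.
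\end{proof}

For whole patterns, thresholding the critical size is optimal up to a constant factor in $n$.

\begin{theorem}\label{thm:tau}
For every $n$ and every $K\ge2$,
\[
\Bigl(1-\frac2K\Bigr)\Pr[\tau(P)\ge Kn]\ \le\ A_n\ \le\ \Pr[\tau(P)>n/K]+\frac{3M}{\sqrt K}+\Pr[|P|>B].
\]
The lower bound is achieved by $\Merge(\{\tau\ge Kn\})$.
\end{theorem}
\begin{proof}
Let $\cA=\{\tau\ge Kn\}$. We have $kK^{-k}\le2K^{-2}$ for $k\ge2$. So by \eqref{eq:count}, the expected number of patterns met by a mixed set in $\cA$ is at most
\[
\int_{\cA}\sum_{k\ge2}k\,n^km_k\,d\lambda
\le\frac2{K^2}\int_{\cA}\sum_{k\ge2}(Kn)^km_k\,d\lambda
\le\frac{2n}K\,\cP(\cA).
\]
This gives the lower bound. Next let $t=n/K$ and $\cE=\{\tau\le t\}\cap\sS_B$. Then $t\,\cP|_{\cE}\le\Mix(t\mu|_{\sS_B})$. Apply \eqref{eq:converse} with $\sigma=\sqrt K\,t\,\mu|_{\sS_B}$, whose mass is $nM/\sqrt K$.
\end{proof}

The constants in both theorems are close to the best possible.

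\begin{proposition}\label{prop:sharp}
Consider laws with $|P|=B$ almost surely.
\begin{enumerate}
\item[(a)] For $\delta<1/e$, the constant $L$ in Theorem \ref{thm:local} cannot be replaced by anything smaller than the Bell number $\mathrm{Bell}_B=B^{(1-o(1))B}$.
\item[(b)] For even $B$ and arbitrarily large $K$, there are $\cP$ and $n$ with
\[
A_n\ge\Pr[\tau(P)>n/K]+\frac{M}{12\sqrt{BK}}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\section{Algorithms and Applications}\label{sec:apps}

Suppose now that $\cP$ is unknown, that $|P|\le B$ almost surely, and that $\ell$ of the $n$ patterns have already been identified, where $1\le\ell\le n/2$. The user chooses a countable class $\mathcal F$ of families $\cA\subseteq\sS_B$, or equivalently of binary pattern discovery functions.

\medskip
\noindent\rule{\textwidth}{.1pt}\\
{\bf Algorithm 1.}\\
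{\bf Input:} the database $X$ and the known patterns $P_1,\dots,P_\ell\subseteq X$.\\
Step 1. Choose $\hat\cA\in\mathcal F$ so that $\Merge(\hat\cA)$, run on all of $X$ without the labels, reproduces as many known patterns as possible.\\
Step 2. Return the output of $\Merge(\hat\cA)$.\\
\rule{\textwidth}{.1pt}

\begin{theorem}
Let $0<\delta<1$. Suppose that $\mathcal F$ has VC dimension $v$ and contains $\cA^\circ=\{\tau\ge2n/\delta\}$. For every integer $N\ge18M^2n/\delta^3$, the expected fraction of the unknown patterns that Algorithm 1 recovers is at least
\[
A_N-2\delta-\sqrt{\frac{2vB\log(nB+1)}{\ell}}.
\]
\end{theorem}
\begin{proof}
We use the standard transductive argument \cite{Vapnik}. Let $a(\cA)$, $a'(\cA)$ and $a''(\cA)$ be the fractions of all, known and unknown patterns that $\Merge(\cA)$ recovers. Given the unordered collection $Q$, the known patterns form a uniform $\ell$-subset. By Sauer's lemma, $\mathcal F$ induces at most $(nB+1)^{Bv}$ hypergraphs on $X$. Hoeffding's bound for sampling without replacement \cite{Hoeffding} states that $\E[e^{u(a'-a)}\mid Q]\le e^{u^2/(8\ell)}$ for each of them and all real $u$. Hence
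\[
\E\max_{\cA}(a'-a)\le\sqrt{vB\log(nB+1)/(2\ell)}.
\]
We have $a''=a'-\frac n{n-\ell}(a'-a)$ and $\E a'(\hat\cA)\ge\E a(\cA^\circ)$. So $\E a''(\hat\cA)$ is at least $\E a(\cA^\circ)$ minus twice this bound. Finally, apply Theorem \ref{thm:tau} at size $n$ with $K=2/\delta$ and at size $N$ with $K=9M^2/\delta^2$. This gives $\E a(\cA^\circ)\ge\Pr[\tau(P)\ge2n/\delta]-\delta\ge A_N-2\delta$.
\end{proof}

{\em Remark 3.} No such guarantee is possible for the greedy algorithm of \cite[Section 6]{HR}, which grows a seed by adding the best-scoring observation. Let $B\ge3$, and let a pattern consist of $B$ uniform points of $\mathbb R/\mathbb Z$ conditioned to have sum zero. Almost surely no mixed $B$-set has sum zero, so $A_n=1$ for every $n$. Take as seed the first $s$ points of $P_1$, where $1\le s\le B-2$. For each $j>s$, the $j$th points of the $n$ patterns are i.i.d.\ and independent of the seed. So for any score $f(U)$, with ties broken by a fixed order, the first observation added is correct with probability at most $B/n$.

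\subsection{Application to Record Linkage}\label{sec:linkage}

Let $P=\{Z_1,\dots,Z_B\}$, where $Z_i$ is a person's record in file $i$ and the file of each record is visible. Assume that $Z$ has a density $g$ with respect to a product measure. For $I\subseteq[B]$, let $g_I$ be the marginal density of $Z_I=\{Z_i:i\in I\}$. For $\pi\vdash T\subseteq[B]$, define
\[
\imath_\pi=\log\frac{g_T(Z_T)}{\prod_{I\in\pi}g_I(Z_I)},
\qquad\text{and let}\qquad
J=\min_{\pi\vdash[B],\ |\pi|\ge2}\ \frac{\imath_\pi}{|\pi|-1}.
\]
The definitions in Section \ref{sec:scores} give
\begin{equation}\label{eq:files}
\frac1{\eta(Z_T)}=\sum_{\pi\vdash T}n^{|\pi|-1}e^{-\imath_\pi},\qquad \tau(P)\le e^J.
\end{equation}

\begin{corollary}\label{cor:files}
There is an absolute constant $c$ such that the following hold for all $g$, $B\ge2$, $n$ and $0<\delta<1$, where $Z$ denotes the records of $P_1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, every non-empty $S\subseteq[B]$ satisfies
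\[
\Bigl|\log f^*(X,Z_S)+\min_{T\supseteq S}\max_{\pi\vdash T}\bigl\{(|\pi|-1)\log n-\imath_\pi\bigr\}\Bigr|\le cB\log(B/\delta).
\]
\item[(b)] The optimal recovery rate satisfies
\[
\Pr\bigl[J\ge\log n+c\log B\log(B/\delta)\bigr]-\delta\ \le\ A_n\ \le\
\Pr\bigl[J>\log n-2\log(3\cdot2^B/\delta)\bigr]+\delta.
\]
\item[(c)] If every $\imath_\pi$ is almost surely constant, then $A_n\le\delta$ whenever $n\ge18Be^J/\delta^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:files}.
\end{proof}

Part (c) covers the uniform law on any subgroup of a product of $B$ finite groups, and in particular on any linear code. By (b) and (c), the number of shuffled random codewords that can be reassembled is $e^J$ up to a factor $B^{O(\log B)}$.

For a second example, fix $B$ and let each record have $d$ features. Suppose that the $d$ vectors of corresponding features across files are i.i.d.\ with a fixed law. Then $\imath_\pi$ is a sum of $d$ i.i.d.\ terms. Let $D_\pi$ be their mean and assume that they have finite variance. The ratio $J/d$ tends to the shared information $J_0=\min_\pi D_\pi/(|\pi|-1)$, where the minimum is over non-trivial partitions of $[B]$. So the first-order threshold is $\log n=dJ_0$, as in \cite{SGE,WH}. The corollary also describes the transition and the region beyond it. If $\log n=dJ_0+(x+o(1))\sqrt d$, then (b) and the central limit theorem give
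\[
A_n\to\Pr\bigl[\min\nolimits_\pi\Gamma_\pi>x\bigr]
\]
at every continuity point $x$. Here $\pi$ ranges over the partitions attaining $J_0$, and $\Gamma$ is a centered Gaussian vector with the single-feature covariance of the variables $\imath_\pi/(|\pi|-1)$. If $\log n=(R+o(1))d$, then (a) gives the exact exponent of the posterior probability of each true link:
\[
-\frac1d\log f^*(X,Z_S)\ \to\ \min_{T\supseteq S}\max_{\pi\vdash T}\{(|\pi|-1)R-D_\pi\}
\quad\text{in probability.}
\]

\appendix

\section{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

For every $X$ and every $V\subseteq X$,
\begin{equation}\label{eq:packing}
\sum_{\pi\vdash V}\prod_{U\in\pi}h(X,U)\le1.
\end{equation}
To see this, fix $x\in V$, group the partitions by the block containing $x$, and use induction on $|V|$.

Expanding the product in the lemma shows that its expectation is $1+\sum_{r=1}^nS_r$, where
\[
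S_r=\binom nr\,\E\prod_{i=1}^rw(P_i)h(X,P_i).
\]
Fix $r$ and condition on $Y=P_{r+1}\cup\dots\cup P_n$. Bound $\binom nr$ by $n^r/r!$, and bound each of the $r$ copies of $n\,w\,\cP$ by $\sum_{k\ge1}\sigma^{*k}/k!$. The result is a sum over $(k_1,\dots,k_r)$, with weights $1/(r!\,k_1!\cdots k_r!)$, of integrals over $s=\sum_ik_i$ fragments $C_1,\dots,C_s$. There are $s!/(k_1!\cdots k_r!)$ ordered partitions of $[s]$ with these block sizes, and they all give the same integral. Each unordered partition has $r!$ orderings. Writing $C_I=\bigcup_{j\in I}C_j$, we obtain
\[
S_r\le\E\sum_{s\ge r}\frac1{s!}\int\sum_{\pi\vdash[s],\ |\pi|=r}\ \prod_{I\in\pi}h(Y\cup C_{[s]},C_I)\ d\sigma^{\otimes s}.
\]
Since $\sigma$ is diffuse, the fragments are disjoint almost everywhere. Distinct $\pi$ therefore give distinct partitions of $C_{[s]}$, and the integrand is at most one by \eqref{eq:packing}. Hence
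\[
1+\sum_rS_r\le1+\sum_{s\ge1}s\,\frac{|\sigma|^s}{s!}=1+|\sigma|e^{|\sigma|}\le e^{2|\sigma|}.
\]
By Jensen's inequality and symmetry, $n\,\E\log(1+w(P_1)h(X,P_1))\le2|\sigma|$. The second claim follows because $2/\log2<3$. \qed

\section{Proof of Theorem \ref{thm:forge}}\label{app:forge}

It remains to prove \eqref{eq:forge-upper}. Set
\[
\gamma=\frac\delta{6B^2},\qquad\beta_0=\frac{\gamma\delta}3,\qquad
\Lambda=\Bigl\lceil\frac{24B^3}{\delta\beta_0}\Bigr\rceil,\qquad
s=\lceil\log_2B\rceil,\qquad t_i=(1+\Lambda^2)^i.
\]

We use the following branching process. To \emph{resample} a pattern $R$, add $n-1$ fresh independent patterns, and draw a partition $Q'$ of the union from the posterior. The \emph{children} of $R$ are the members of $Q'$ that meet $R$. Start from $P\sim\cP$. In each generation, resample every pattern independently, each with its own fresh companions.

Fresh patterns avoid all earlier points almost surely. So the patterns in a generation are disjoint, and two points that have been separated never meet again. For $x\in P$, let $R_t(x)$ be the pattern of generation $t$ that contains $x$. The sets $P\cap R_t(x)$ are the \emph{pieces} of $P$ at time $t$. They form a partition of $P$ that becomes finer with $t$. Let $k_t\le B$ be their number, and let $\beta(P)=\Pr[k_1\ge2\mid P]$.

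\medskip\noindent
{\em Step 1: patterns that rarely break are recoverable.} Link $x$ and $y$ when $f^*(X,\{x,y\})\ge1-\gamma$, and return the connected components. By \eqref{eq:bayes}, the expected number of false links is at most $\frac\gamma{1-\gamma}\binom B2n\le\gamma B^2n$. Each one touches two patterns, so $P_1$ is touched with probability at most $\delta/3$. All pairs in $P_1$ are linked if $f^*(X,P_1)\ge1-\gamma$. Since $\E[1-f^*(X,P_1)\mid P_1]=\beta(P_1)$, Markov's inequality gives
\begin{equation}\label{eq:step1}
1-A_n\le\frac\delta3+\frac{\beta_0}\gamma+\Pr[\beta(P)\ge\beta_0]=\frac{2\delta}3+\Pr[\beta(P)\ge\beta_0].
\end{equation}

\medskip\noindent
{\em Step 2: pieces yield forgeries.} A \emph{code} $\kappa(\cdot\mid R)$ is a sub-probability distribution on the non-empty subsets of $R$, depending measurably on $R$. It defines the diffuse measure $\nu(\cE)=\E\sum_{C\subseteq P}\kappa(C\mid P)\I(C\in\cE)$, whose mass is at most one. For $U\subseteq P$, let $k_t(U)$ be the number of patterns $R$ of generation $t$ that meet $U$. Let $W_t(U)$ be the product of $\kappa(U\cap R\mid R)$ over these patterns. Define
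\[
\sigma_{t,k}(\cE)=n\,\E\sum_{U\subseteq P}\I(U\in\cE,\ k_t(U)=k)\,W_t(U).
\]
We claim that $\sigma_{t,k}\le t^{k-1}(n\nu)^{*k}$ for all $t\ge0$ and $k\ge1$, with $0^0=1$. This is clear for $t=0$.

For the inductive step, realize the first resampling with $P=P_1$ inside $X$, and condition on it. Put $\omega_k(C,R)=\E[\I(k_t(C)=k)W_t(C)\mid P=R]$. Suppose that $U$ meets the members $R^1,\dots,R^j$ of $Q'$. These evolve independently, so the conditional mean of $\I(k_{t+1}(U)=k)W_{t+1}(U)$ is
\[
\sum_{\substack{l_1+\dots+l_j=k\\ l_i\ge1}}\ \prod_{i=1}^j\omega_{l_i}(U\cap R^i,R^i).
\]
This expression depends only on $U$ and $Q'$. By symmetry, we may replace $n\sum_{U\subseteq P_1}$ by the sum over all pure $U$, and then bound it by the sum over all $U\subseteq X$. Since $Q'$ is itself a collection of $n$ i.i.d.\ patterns, counting as in \eqref{eq:count} gives
\begin{align*}
\sigma_{t+1,k}&\le\sum_{j=1}^k\frac1{j!}\sum_{l_1+\dots+l_j=k}\sigma_{t,l_1}*\dots*\sigma_{t,l_j}\\
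&\le\sum_{j=1}^k\binom{k-1}{j-1}t^{k-j}(n\nu)^{*k}=(t+1)^{k-1}(n\nu)^{*k}.
\end{align*}
This proves the claim. Keeping only the term $U=P$, we have for every code and every $\cE$
\begin{equation}\label{eq:step2}
\E\bigl[\I(P\in\cE,\ k_t=k)\,W_t(P)\bigr]\le(tn)^{k-1}\nu^{*k}(\cE).
\end{equation}

\medskip\noindent
{\em Step 3: a pattern predicts how long its points stay together.} Let $\hat\cP$ be the measure on pairs $(R,x)$ obtained by drawing $R\sim\cP$ and summing over $x\in R$. Its mass is at most $B$. The process $(R_t(x),x)$ is a Markov chain. Writing $Q(x)$ for the member of $Q$ containing $x$, we have for every $\phi\ge0$
\[
n\,\E\sum_{x\in P}\phi(P,R_1(x),x)=\E\sum_{x\in X}\phi(Q(x),Q'(x),x).
\]
The pair $(Q,Q')$ is exchangeable, so the chain is reversible with respect to $\hat\cP$. Extend it to a stationary chain $(R_t)_{t\in\mathbb Z}$ with mark $x$, and let $\hat\E$ denote integration under the resulting finite measure. For $y\in R_0$, define
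\[
\zeta^\pm(y)=\inf\{t\ge1:y\notin R_{\pm t}\}.
\]
Given $(R_0,x)$, the variables $\zeta^+(y)$ and $\zeta^-(y)$ are independent and identically distributed.

For $u\ge0$, let $N_u=\hat\E\,|(R_0\cap\dots\cap R_u)\setminus R_{-1}|$. This is nonincreasing in $u$. By stationarity,
\[
\hat\E\#\{y\in R_0:\zeta^-(y)=j,\ \zeta^+(y)>u\}=N_{u+j-1}.
\]
Taking $u=0$ and summing over $j$ gives $\sum_{u\ge0}N_u\le\hat\E|R_0|\le B^2$. Hence $N_u\le B^2/(u+1)$, and for every integer $a\ge1$,
\begin{equation}\label{eq:lifetimes}
\hat\E\#\{y\in R_0:\zeta^-(y)\le a,\ \zeta^+(y)>\Lambda a\}\le aN_{\Lambda a}\le B^2/\Lambda.
\end{equation}

Define the \emph{ball} around $x$ in $R$ at scale $a$ by
\[
D_a(R,x)=\bigl\{y\in R:\ \Pr[\zeta^+(y)>\Lambda a\mid R_0=R,\ x]\ge1/2\bigr\}.
\]
It is a deterministic function of $(R,x)$ and contains $x$. By conditional independence and \eqref{eq:lifetimes},
\[
\hat\E\#\{y\in D_a(R_0,x):\zeta^-(y)\le a\}\le2B^2/\Lambda.
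\]
A point $y\in R_0$ outside the ball has $\zeta^-(y)\le\Lambda a$ with conditional probability greater than $1/2$. So \eqref{eq:lifetimes}, with $\Lambda a$ in place of $a$, also gives
\[
\hat\E\#\{y\in R_0\setminus D_a(R_0,x):\zeta^+(y)>\Lambda^2a\}\le2B^2/\Lambda.
\]
Points that leave never return. Thus $R_0\cap R_{\Lambda^2a}\subseteq D_a(R_0,x)\subseteq R_{-a}$ outside a set of measure $4B^2/\Lambda$.

Now take $a=t_i$, shift time by $a$, and return to the branching process. The measure $\hat\cP$ already includes a sum over $x\in P$. So there is an event $\mathcal G$, with $\Pr[\mathcal G^c]\le4sB^2/\Lambda\le4B^3/\Lambda$, on which
\begin{equation}\label{eq:sandwich}
P\cap R_{t_{i+1}}(x)\ \subseteq\ D_{t_i}(R_{t_i}(x),x)\ \subseteq\ P\cap R_{t_i}(x)
\qquad\text{for all }x\in P,\ 0\le i<s.
\end{equation}

\medskip\noindent
{\em Step 4: at some time the pieces have short descriptions.} For $0\le i<s$, define a code $\kappa_i(\cdot\mid R)$ as follows. Select each $x\in R$ independently with probability $1/(B+1)$. Output the union of the balls $D_{t_i}(R,x)$ around the selected points, or nothing if no point is selected. A given set of $j$ points is the selected set with probability
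\[
B^{-j}(1+1/B)^{-|R|}\ge B^{-j}/e.
\]
Let $\nu_i$ be the measure defined by $\kappa_i$, and let $\nu=s^{-1}\sum_i\nu_i$.

Suppose that $k_1\ge2$ and that $\mathcal G$ occurs. Since $t_0=1$ and $k_{t_s}\le B\le2^s$, there is an $i<s$ with $k_{t_{i+1}}\le2k_{t_i}$. Put $k=k_{t_i}\ge2$. By \eqref{eq:sandwich}, each piece $P\cap R$ at time $t_i$ is exactly a union of balls $D_{t_i}(R,x)$, with one center $x$ in each of its sub-pieces at time $t_{i+1}$. The $k$ pieces together use at most $2k$ centers. Under the code $\kappa_i$ we therefore have $W_{t_i}(P)\ge(eB^2)^{-k}$.

Sum \eqref{eq:step2} over $i$ and $k$, and use $\sum_i\nu_i^{*k}\le s^k\nu^{*k}\le B^k\nu^{*k}$. For every $\cE$, this yields
\begin{equation}\label{eq:step4}
\Pr[P\in\cE,\ k_1\ge2,\ \mathcal G]\le\sum_{k=2}^B(eB^3)^k(t_sn)^{k-1}\nu^{*k}(\cE).
\end{equation}

Let $\cE_0$ be the family of patterns $P$ with $\Pr[k_1\ge2,\ \mathcal G\mid P]\ge\beta_0/2$, and let $K=2e^2B^7t_s/\beta_0$. For $2\le k\le B$ we have $k\le2(k-1)$ and $k!\le B^{k-1}$. So \eqref{eq:step4}, applied to subfamilies of $\cE_0$, gives
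\[
\cP|_{\cE_0}\le\sum_{k\ge2}(Kn)^{k-1}\frac{\nu^{*k}}{k!}.
\]
That is, $\cE_0$ is $Kn$-forgeable by $Kn\nu$. If $\beta(P)\ge\beta_0$ and $P\notin\cE_0$, then $\Pr[\mathcal G^c\mid P]\ge\beta_0/2$. By Markov's inequality, this has probability at most $8B^3/(\Lambda\beta_0)\le\delta/3$. Together with \eqref{eq:step1}, this shows that $1-A_n\le\Psi(Kn)+\delta$.

Finally, $B/\delta\ge2$, so $1/\beta_0$ and $1+\Lambda^2$ are bounded by fixed powers of $B/\delta$. Hence $K\le(B/\delta)^{c\log B}$ for an absolute constant $c$. \qed

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

The last inequality in the theorem holds because $P_1\subseteq X$. For the other two, we exclude three events, each of probability at most $\delta/3$. The sets $U$, $V$ and $C$ below all range over $\sS_B$.

\medskip\noindent
{\em Step 1: the lower bound.} By \eqref{eq:count},
\begin{equation}\label{eq:mass}
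\E\sum_{U\subseteq X}\bar\eta(X,U)\le2^B\,\E\sum_{C\subseteq X}\eta(C)\le2^B\int\eta\rho\,d\lambda=2^BMn.
\end{equation}
By \eqref{eq:bayes} and \eqref{eq:mass}, the expected number of $U\subseteq P_1$ with $f^*(X,U)<\epsilon\,\bar\eta(X,U)$ is at most $\epsilon2^BM$. Take $\epsilon=\delta/(3\cdot2^BM)$.

\medskip\noindent
{\em Step 2: the upper bound for whole patterns.} Let $\theta=np/\rho$. Then $\theta\le\eta$, and almost surely $\theta(P_1)>0$ when $|P_1|\le B$. Let $z=\delta/(10b)$, and define $\sigma(dC)=nz^{|C|}\mu(dC)$ on $\sS_B$. Since $\E\binom{|P|}j\le b^j/j!$ for $j\le B$,
\[
|\sigma|\le n(e^{\delta/10}-1)\le n\delta/9.
\]
On $\sS_B$, the measure $\sigma+\Mix(\sigma)$ has density $z^{|U|}\rho(U)\ge z^B\rho(U)$. So Lemma \ref{lem:exchange} applies with $h=h^*$, with $w=z^B/\theta$ where $\theta>0$, and with $w=0$ elsewhere. It gives
\[
\Pr\bigl[|P_1|\le B,\ h^*(X,P_1)\ge z^{-B}\theta(P_1)\bigr]\le\delta/3.
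\]

\medskip\noindent
{\em Step 3: the upper bound for subsets.} Call a pair $U\subseteq V\subseteq X$ \emph{bad} if
\[
h^*(X,V)<z^{-B}\theta(V)\qquad\text{and}\qquad f^*(X,U)>L\,\bar\eta(V,U).
\]
It suffices to show that the probability $q$ that some pair $(U,P_1)$ is bad is at most $\delta/3$. Whether a pair is bad depends only on $X$. Using both identities in \eqref{eq:bayes},
\begin{align*}
nq\le\E\sum_{(U,V)\text{ bad}}h^*(X,V)
&\le\frac{z^{-B}}L\,\E\sum_{U\subseteq V\subseteq X}f^*(X,U)\frac{\theta(V)}{\bar\eta(V,U)}\\
&=\frac{z^{-B}}L\,\E\sum_{V\subseteq X}\ \sum_{U\subseteq V\text{ pure}}\frac{\theta(V)}{\bar\eta(V,U)}.
\end{align*}
The ratios are well defined because $\theta(V)\le\bar\eta(V,U)$. A pure $U\subseteq V$ lies in some $C=V\cap P_i$, and then $\bar\eta(V,U)\ge\eta(C)>0$ almost surely. Each such $C$ has fewer than $2^B$ non-empty subsets. Hence
\[
nq\le\frac{2^Bz^{-B}}L\,\E\sum_{i=1}^n\ \sum_{V\subseteq X:\ V\cap P_i\ne\emptyset}\frac{\theta(V)}{\eta(V\cap P_i)}.
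\]

In the last sum, the pairs $(V\cap P_i,\ V\setminus P_i)$ have intensity at most $n\mu\otimes\sum_{k\ge0}(n\mu)^{*k}/k!$, where the term $k=0$ is a unit mass at the empty set. Dividing the first factor by $\eta$ gives a measure bounded by $\sum_{j\ge1}(n\mu)^{*j}/j!$. The convolution of the two series is $\sum_{k\ge1}(2^k-1)(n\mu)^{*k}/k!$, whose density on $\sS_B$ is at most $2^B\rho$. The expectation is therefore at most $2^B\int\theta\rho\,d\lambda\le2^Bn$. We conclude that $q\le(4/z)^B/L=\delta/3$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

(a) In the setting of Section \ref{sec:linkage}, let all $B$ records show the same uniform key in $[n]$, together with independent tags. Then $\imath_\pi=(|\pi|-1)\log n$, so $\eta(P_1)=1/\mathrm{Bell}_B$ by \eqref{eq:files}. With probability $(1-1/n)^{n-1}\ge1/e$, no other pattern has the key of $P_1$. In that case $f^*(X,P_1)=1$.

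(b) Choose $0<\epsilon\le1/4$ and $n$ so that $N=2\epsilon n$ is an integer. Each observation has a key in $[0,1]$ and an independent tag. With probability $1-\epsilon$, all $B$ observations share one uniform key. Otherwise, pick one of $N$ equal subintervals uniformly, draw two independent uniform keys in it, and give each key to $B/2$ observations.

Consider the procedure that returns each key class of size $B$ and, for each subinterval, the union of its key classes of size $B/2$. It misses only two-key patterns that share a subinterval with another two-key pattern. So $A_n\ge1-\epsilon\cdot\epsilon n/N=1-\epsilon/2$.

Let $H$ be the law of $B/2$ observations with a common uniform key, and let $a=\frac12\binom B{B/2}$. Then $\mu\ge aH$, while $\cP\le\epsilon N\,(H*H)$ on two-key patterns. Almost every two-key pattern therefore has
\[
\tau\le p/m_2\le2\epsilon N/a^2=n/K,\qquad\text{where }K=a^2/(4\epsilon^2).
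\]
Hence $A_n-\Pr[\tau(P)>n/K]\ge\epsilon/2=a/(4\sqrt K)$. Since $\binom B{B/2}\ge2^B/\sqrt{2B}$, we have $a\ge M/(3\sqrt B)$. Letting $\epsilon\to0$ makes $K$ arbitrarily large. \qed

\section{Proof of Corollary \ref{cor:files}}\label{app:files}

The sum in \eqref{eq:files} is within a factor $B^B$ of its largest term, so (a) follows from Theorem \ref{thm:local}. The upper bound in (b) follows from $\tau(P)\le e^J$ and Theorem \ref{thm:tau} with $K=(3\cdot2^B/\delta)^2$.

For the lower bound in (b), let $\cE$ be $t$-forgeable by $\sigma$. Let $\sigma_I$ be the restriction of $\sigma$ to sets consisting of one record from each file in $I$, and let $tv_I$ be the density of its absolutely continuous part. On sets with one record from every file, $\Mix(\sigma)=\sum_{|\pi|\ge2}\bigotimes_{I\in\pi}\sigma_I$. A product with a singular factor is singular. Put $Y=\sum_Iv_I(Z_I)/g_I(Z_I)$, so that $\E Y\le1$. Almost surely on $\{P\in\cE\}$,
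\[
1\le\sum_{\pi\vdash[B],\ |\pi|\ge2}t^{|\pi|-1}e^{-\imath_\pi}\prod_{I\in\pi}\frac{v_I(Z_I)}{g_I(Z_I)}
\le\sum_{k\ge2}(te^{-J})^{k-1}\frac{Y^k}{k!}.
\]
If $Y\le1/\delta$ and $te^{-J}\le\delta^2$, the right side is at most $e-2<1$. By Markov's inequality, $\Psi(t)\le\Pr[J<\log(t/\delta^2)]+\delta$. Substitute this into \eqref{eq:forge-upper} and replace $\delta$ by $\delta/2$.

For (c), let $\pi$ attain $J$ and let $k=|\pi|$. Put $t=2Be^J$, and let $\sigma$ be $t/k$ times the sum of the laws of the $Z_I$ with $I\in\pi$. Since $k^k\le(2B)^{k-1}$,
\[
\Mix(\sigma)\ge(t/k)^ke^{-(k-1)J}\,\cP\ge t\,\cP.
\]
Thus $\Psi(t)=1$, and \eqref{eq:forge-lower} completes the proof. \qed

\end{document}
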